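# Matching a Clairvoyant Client Scheduler Online: Near-Optimal Energy Backlog for Federated Edge Learning over Mixing Markov Channels

Claude

*Autonomous unpublished manuscript*

**Abstract**—Online schedulers for federated learning (FL) enforce energy budgets through virtual queues, and the peak of a queue is the energy reserve that its device must hold. The usual Lyapunov guarantee pays a backlog of order $1/\epsilon$ for a cost gap $\epsilon$. It does not say how much is really lost by not knowing future channels. We determine this loss in the worst case, up to logarithmic factors. Suppose that the channel is a stationary Markov chain of known law that mixes in $\tau$ rounds, that energies are bounded, and that at most $K$ of $N$ devices participate per round. Suppose also that the per-round decisions have a linear description of size $d$. The non-convex joint control of sampling probabilities, CPU frequencies and powers has such a description, of polynomial size, once it is placed on a grid. For every clairvoyant scheduler with backlog $B$, we construct an online scheduler whose expected *total* cost over $T$ rounds differs by at most $\epsilon$, simultaneously for all normalized costs that are affine in the description. With probability $1-\epsilon$, its backlog is $\tilde O(B+\tau\sqrt K)$, where $N$, $d$, $T$ and $1/\epsilon$ enter only logarithmically. Both terms are necessary. For IID channels with a strictly feasible decision in every state, a time-average version holds without knowledge of the channel law.

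## I. Introduction

Phones, sensors and other battery-powered devices can train a shared model by FL while keeping their data local [1]. In each round, a server decides which devices take part, how fast they compute, and at what power they transmit. These decisions determine the training latency, the sampling error and the energy used. They have to be made before later channel states are known.

Gao et al. [2] formulate this task as a stochastic optimization problem with time-average energy budgets. Their algorithm, LROA, keeps one virtual energy queue per device and applies the drift-plus-penalty rule [3]. If its non-convex per-round problem is solved exactly, its time-average cost is within $O(1/V)$ of optimal, where $V$ is a control parameter. The standard backlog bound for this rule is $O(V)$, and the experiments in [2] show that budgets are met more slowly as $V$ grows.

This leaves the central question open. A scheduler that knew all future channels could save energy before a deep fade and spend it before a good period. *How much more battery does an online scheduler need to do equally well?* The question is difficult because the devices are coupled, their channels may be correlated, and the queue state space is exponential in $N$.

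In this paper, we show that foresight is worth at most a polylogarithmic factor in backlog, plus an additive term $\tilde O(\tau\sqrt K)$. Our scheduler measures, on a simulated channel path, how the clairvoyant scheduler reacts to fluctuations in both the past and the future. It then applies a slower copy of the whole reaction to fluctuations that have already occurred.

Our contributions are the following.

- For Markov channels of known law and decisions with a compact linear description, we turn any clairvoyant scheduler of backlog $B$ into an online scheduler with the same expected costs up to $\epsilon$ and backlog $\tilde O(B+\tau\sqrt K)$ (Theorem 1). No Slater, curvature or non-degeneracy condition is needed.
- For IID channels with a strictly feasible decision, we give one scheduler that does not know the channel law and comes within $\epsilon$ of the best clairvoyant time-average cost at backlog $B$. Its backlog is $\tilde O(B+\sqrt K)$ on every path (Theorem 2).
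- We construct systems in which backlog $\Omega(\tau\sqrt K)$ is unavoidable up to a logarithm, and IID systems in which $\Omega(\sqrt{K/\log K})$ is unavoidable (Theorem 3).
- We give an IID system in which drift-plus-penalty needs backlog $\Omega(1/\epsilon)$ for a guarantee that our scheduler attains with $O(\log^2(1/\epsilon))$ (Theorem 4).

## II. Related Works

Client sampling under system and data heterogeneity is studied in [2], [4], [5]. The online schemes in [2], [5] rest on the $[O(1/V),O(V)]$ trade-off of Lyapunov optimization [3], which also holds under Markov dynamics [6]. Better trade-offs are known under additional structure. These include square-root laws for strictly convex power curves [7], [8], and polylogarithmic delays or buffers for locally polyhedral duals when a small part of the traffic is sacrificed [9], [10]. Their constants depend on the geometry of the instance. Universal scheduling [11] competes with a $W$-round lookahead on arbitrary paths, with gap $O(W/V)$ and backlog $O(V)$.

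The closest work in purpose is that of Spencer, Sudan and Xu [12]. For admission control at one queue, they show that the optimal online queue length diverges logarithmically in heavy traffic, while the clairvoyant one stays bounded. Online and hindsight trading with one store are compared in [13], [14]. With many resources, near-optimal stochastic online algorithms are known for graph allocation [15], [16] and vector balancing [17], where each decision is binary. To our knowledge, no earlier result matches a clairvoyant cost for general decision sets with only polylogarithmic dependence on the accuracy and the number of queues.

We use several known ideas. Our correction is a first-order projection in the sense of Hájek [18], and its feasibility follows from an inequality of the level-one type [19]. Markov dependence is handled by Gordin's martingale decomposition [20] and by independent blocks [21]. Our rounding step adapts the self-balancing walk of Alweiss, Liu and Sawhney [22].

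## III. System Modeling

**Table I. Main notation**

| Notation | Meaning |
|---|---|
| $N,K,T$ | Devices, participants per round, rounds |
| $h_t,\ P,\ \pi$ | Channel state, transition kernel, stationary law |
| $\mathcal A(h),\ \mathcal Z(h)$ | Decisions in state $h$, and their convex hull |
| $d$ | Size of the linear description of $\mathcal Z(h)$ |
| $e(h,z),\ \bar{\mathcal E}$ | Energy vector, per-round budget vector |
| $Q_t$ | Vector of virtual energy queues |
| $\lvert\cdot\rvert$ | Euclidean norm |

### A. Channel

The state $h_t$ collects the channels of all devices, which may be dependent. The process $(h_t)$ is a stationary Markov chain on a standard Borel space. Its mixing coefficient is
$$\beta(\tau)=\int\|P^\tau(h,\cdot)-\pi\|_{\rm TV}\,\pi(dh).$$
IID channels have $\beta(1)=0$. An *online* scheduler chooses $a_t\in\mathcal A(h_t)$ from $h_0,\dots,h_t$ and private randomness. All maps are measurable.

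### B. Decisions, Energy and Cost

**Assumption 1 (Linear description).** Each $\mathcal A(h)$ is a nonempty finite set of vectors, taken from a finite family of such sets. Its convex hull $\mathcal Z(h)$ is described by at most $d$ variables, linear equalities, and at most $d$ linear inequalities.

**Assumption 2 (Bounded participation).** The energy vector $e(h,z)\in[0,1]^N$ is affine in $z\in\mathcal Z(h)$ and satisfies $\sum_n e_n(h,z)\le K$, where $1\le K\le N$.

The unit of energy is the most that one participation can use. Any two energy vectors are within distance $D:=\sqrt{2K}$. A *cost* is any function $f(h,z)$ that is affine in $z$ and takes values in $[0,1]$ on $\mathcal Z(h)$.

Given budgets $\bar{\mathcal E}\in[0,1]^N$, the virtual queues start from $Q_0=0$ and satisfy, coordinatewise,
$$Q_t=\big(Q_{t-1}+e(h_t,a_t)-\bar{\mathcal E}\big)_+=\max_{0\le s\le t}\sum_{s<u\le t}\big(e(h_u,a_u)-\bar{\mathcal E}\big).\tag{1}$$
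Thus $Q_{t,n}\le B$ for all $t$ exactly when an initially full battery of size $B$, recharged at rate $\bar{\mathcal E}_n$, is never overdrawn.

### C. Two FL Systems Covered by the Model

*1) Joint sampling and resource control.* In [2], the server chooses probabilities $q_n$ and an operating point (frequency and power) for each device. It then samples $K$ times with replacement. Let $\mathcal T_n$ and $\mathcal E_n$ be the resulting latency and energy of device $n$, bounded as in [2], and let $w_n$ be its data weight. The energy charge and the objective are
$$\big(1-(1-q_n)^K\big)\mathcal E_n\qquad\text{and}\qquad\sum_n\big(q_n\mathcal T_n+\lambda w_n^2/q_n\big).$$
Let the $q_n$ be positive multiples of $1/M$, with $M\ge N$, and allow $F$ operating points. Form a graph with nodes $(n,g)$ for $0\le n\le N$ and $0\le g\le M$. For each operating point and each $g'>g$, add an arc $(n-1,g)\to(n,g')$ that stands for $q_n=(g'-g)/M$.

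Decisions are then paths from $(0,0)$ to $(N,M)$. Their arc indicators span the unit-flow polytope, so $d\le NM^2F$. Energy, latency and sampling error are all linear in these indicators, and the last two are costs after rescaling. Assumption 2 holds because $1-(1-q)^K\le Kq$. Our scheduler outputs an ordinary decision of this model, so the unbiased aggregation rule of [2] applies unchanged.

*2) Realized energy and exact straggler latency.* Now let a decision be a set of at most $K$ (device, operating point) pairs on distinct devices. Order the pairs by latency in state $h$. Let $y_\ell$ indicate that $\ell$ is the slowest selected pair. Let $z_{\ell i}$ indicate that, in addition, an earlier pair $i$ on another device is selected. The convex hull is
$$y,z\ge0,\quad\sum_\ell y_\ell\le1,\quad\sum_{i\text{ on device }n}z_{\ell i}\le y_\ell,\quad\sum_i z_{\ell i}\le(K-1)y_\ell,$$
because for fixed $\ell$ the constraints are laminar and hence integral. Here $d=O(N^2F^2)$. The maximum latency, the realized energies and the participation indicators are all linear.

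## IV. Problem Formulation

A *clairvoyant plan* is a sequence of maps $z_t(h_0,\dots,h_T)\in\mathcal Z(h_t)$, $t=1,\dots,T$. It has *backlog $B$* if its queues, defined by (1), satisfy $\mathbb E Q_{t,n}^2\le B^2$ for all $t$ and $n$.

This benchmark is generous. It sees the entire path, it may act fractionally, and its backlog is bounded only in mean square. A randomized clairvoyant scheduler gives such a plan by averaging over its coins, since (1) is convex in the energies.

**P1:** Given a plan of backlog $B$, find an online scheduler that reproduces its expected total cost for every cost $f$, with $\max_{t,n}Q_{t,n}$ as small as possible.

We also consider the time-average version, for one fixed cost $f$.

**P2:** Without knowing the channel law, approach
$$f^*(B)=\inf\ \liminf_{T\to\infty}\frac1T\sum_{t\le T}\mathbb E f(h_t,z_t).$$
The infimum is over choices $z_t\in\mathcal Z(h_t)$ that may depend on the whole infinite path and keep all queues at most $B$ almost surely.

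## V. Online Control Policy

Fix $\epsilon\in(0,1]$. Put $\Lambda=2NdT/\epsilon$ and $L=C_0\ln\Lambda$, where $C_0$ is a large absolute constant. Let the integer $\tau\ge1$ satisfy $\beta(\tau)\le e^{-L}$. We assume $\tau\le T$ and treat the other case in the proof of Theorem 1. Set
$$m=\lceil150L\rceil^2,\qquad c=(450\tau D)^2L^3,\qquad\kappa=16\tau D^2L.$$
Split time into blocks $I_j=\{(j-1)\tau+1,\dots,j\tau\}$, and let $J=\lceil T/\tau\rceil$. The *extended block* $j$ also contains the time $(j-1)\tau$. We extend the chain to all integer times and define the scheduler for $J$ full blocks.

A quantity is *negligible* if it is at most $C\Lambda^Ce^{-L}$ for an absolute constant $C$ that does not depend on $C_0$. Negligible quantities stay negligible when multiplied by a fixed polynomial in $\Lambda$. We choose $C_0$ last.

### A. The Simulation-Based Approach

*1) Moving the plan off the boundary.* Take the inequalities that are not tight on all of $\mathcal Z(h)$, and scale each slack to have maximum $1$. Pad the list to length $d$ with the constant $1$. Each slack is then a cost. At the average $z^\circ(h)$ of their maximizers, every slack is at least $1/d$.

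Replace $z_t$ by $(1-\delta)z_t+\delta z^\circ(h_t)$, with $\delta=\epsilon/(2T)$. Each cost changes by at most $\delta$ per round, the backlog is at most $B+1$, and every slack is at least $\delta/d$. From now on, this is the plan. Write its queues as
$$Q^*_t-Q^*_{t-1}=e(h_t,z_t)+o_t-\bar{\mathcal E},$$
where $o_t\in[0,1]^N$ is the recharge wasted on full batteries.

*2) The baseline.* Let $\eta$ be an independent copy of the chain, and let $U$ be uniform on $I_0$. Put $H=\eta_U$ and
$$Z=\frac1T\sum_{u=1}^Tz_u(\eta_{U-u},\dots,\eta_{U-u+T})\in\mathcal Z(H).$$
Define $O$ from the $o_u$ in the same way. Write $\mathbb E'$ for the expectation over $(\eta,U)$ only. The baseline decision and its energy fluctuation are
$$\bar z(h)=\mathbb E'[Z\mid H=h],\qquad\varphi(h)=e(h,\bar z(h))-\mu,\qquad\mu=\mathbb E'e(H,Z).$$
The baseline has the same mean costs as the plan, but its queues can wander like random walks.

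*3) A smoothing queue.* Define
$$\Phi=\sum_{k=0}^{\tau-1}P^k\varphi,\qquad\chi_t=\Phi(h_t)-P\Phi(h_{t-1}),\qquad\xi_j=\sum_{t\in I_j}\chi_t.$$
The $\chi_t$ are martingale differences, and
$$\sum_{s<t\le s'}\chi_t=\sum_{s<t\le s'}(\varphi-P^\tau\varphi)(h_t)+P\Phi(h_{s'})-P\Phi(h_s).\tag{2}$$
In particular, $|\xi_j|\le2\tau D$. Let $\Sigma=\mathbb E\xi_j\xi_j^\top=\tau\,\mathbb E\chi_t\chi_t^\top$ and $A=I-\Sigma/c$, so that $0\preceq A\preceq I$. The server maintains
$$x_j=Ax_{j-4}+\xi_{j-2}\quad(j\ge3),\qquad x_j=0\quad(j\le2).\tag{3}$$
Block $j$ therefore reacts only to the extended blocks $j-2,j-6,\dots$.

*4) The correction.* Let $\xi_i'$ be $\xi_i$ evaluated on $\eta$. Fold the simulated future onto the simulated past by setting
$$\zeta_0=\xi'_{-1}+\xi_0'+\xi_1',\qquad\zeta_k=\xi'_{-k-1}+\xi'_{k+1}\quad(1\le k\le J).$$
Pair simulated distance $k$ with $m$ values of the real queue:
$$\Psi_j=\frac1c\Big(\langle x_j,\zeta_0\rangle+\frac1m\sum_{k=1}^J\ \sum_{r=(k-1)m}^{km-1}\langle x_{j-4r},\zeta_k\rangle\Big).\tag{4}$$
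Both $|x_j|$ and $|\Psi_j|$ are bounded by fixed polynomials in $\Lambda$. Define
$$\begin{aligned}\Delta_j(h)&=\mathbb E'[(Z-\bar z(H))\Psi_j\mid H=h],\\ b_j&=\mathbb E'\big[\big(e(H,Z)-e(H,\bar z(H))\big)\Psi_j\big],\\ \hat o_j&=\mathbb E'[O(1+\Psi_j)].\end{aligned}$$
Here $\Delta_j$ is the correction to the decision, and $b_j$ is its mean effect on energy. The vector $\hat o_j$ is a fictitious waste, used only in the analysis. The next two lemmas say that the correction is feasible and that it cancels the fluctuations.

**Lemma 1 (Feasibility).** *Let $h\sim\pi$ be independent of the channel. For each $j\le J$, every slack of $\bar z(h)+2\Delta_j(h)$ is at least $\delta/(4d)$, except with negligible probability. The negative part of each coordinate of $\hat o_j$ has negligible expectation.*

*Proof.* See Appendix B. ∎

**Lemma 2 (Compensation).** *Except with negligible probability, for all $l\le J$,*
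$$\Big\|\sum_{j=1}^l\sum_{t\in I_j}\big(e(h_t,\bar z(h_t))+b_j+\hat o_j-\bar{\mathcal E}\big)\Big\|_\infty=O\big(BL^{3/2}+\tau DL^2\big).$$

*Proof.* See Appendix C. ∎

### B. The Scheduling Algorithm

Two sources of noise remain. The correction changes the energy by $b_j$ only on average, and fractional points must be rounded to decisions. One biased coin per round controls both. Below, $\operatorname{clip}$ is the projection onto $[-1,1]$.

> **Algorithm 1: Online emulation of a clairvoyant plan**
>
> Set $R_j=0$ for $j\le0$, and let $z^0=\bar z$. For $j=1,\dots,J$:
>
> 1. Compute $x_j$ by (3), and set $\hat b_j=b_j$.
> 2. Let $z^1_j(h)=\bar z(h)+2\Delta_j(h)$ if this point lies in $\mathcal Z(h)$. Otherwise let $z_j^1(h)=\bar z(h)$.
> 3. In each round $t\in I_j$, observe $h_t$. Independently draw $a_t^0,a_t^1\in\mathcal A(h_t)$ with means $z^0(h_t)$ and $z_j^1(h_t)$.
> 4. With $y_t=e(h_t,a_t^1)-e(h_t,a_t^0)$, play $a_t=a_t^1$ with probability $\frac12\big(1-\operatorname{clip}(\langle R_{j-4},y_t\rangle/\kappa)\big)$. Otherwise play $a_t=a_t^0$.
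> 5. After the block, set $R_j=R_{j-4}+\sum_{t\in I_j}\big(e(h_t,a_t)-e(h_t,z^0(h_t))-\hat b_j\big)$.

To allow for estimation, we analyze Steps 3–5 with more general inputs. Call $(z^0,z_j^1,\hat b_j)$ *accurate* if the following conditions hold.

- The maps $z^0$ and $z_j^1$ take values in $\mathcal Z(h)$, and $|\hat b_j|$ is polynomially bounded in $\Lambda$.
- The map $z^0$ depends only on stored data independent of the channel. The pair $(z_j^1,\hat b_j)$ depends only on these data and on the extended blocks $j-2,j-6,\dots$.
- For an independent $h\sim\pi$ and every cost $f$, the following have negligible expectations:
$$|f(h,z^0(h))-f(h,\bar z(h))|,\qquad|f(h,z^1_j(h))-f(h,\bar z(h)+2\Delta_j(h))|,\qquad|\hat b_j-b_j|.$$

The point $\bar z(h)+2\Delta_j(h)$ lies in the affine hull of $\mathcal Z(h)$. Its cost differs from that of $\bar z(h)$ by at most $2\sup|\Psi_j|$. Lemma 1 therefore shows that the inputs of Algorithm 1 are accurate.

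**Lemma 3 (Rounding).** *With accurate inputs, $\max_j\|R_j\|_\infty\le11\tau DL$ except with negligible probability. For every round $t$ and cost $f$, the difference $|\mathbb Ef(h_t,a_t)-\mathbb E'f(H,Z)|$ is negligible.*

*Proof.* See Appendix D. ∎

### C. Performance Analysis

**Theorem 1 (Solution to P1).** *There are absolute constants $C_0,C_1$ with the following property. Let Assumptions 1 and 2 hold, let $\epsilon\in(0,1]$, and put $\Lambda=2NdT/\epsilon$. Let the channel be a stationary Markov chain with $\beta(\tau)\le\Lambda^{-C_0}$ for an integer $\tau\ge1$. For every clairvoyant plan $(z_t)$ of backlog $B$, there is an online scheduler, depending on the plan and the channel law, such that every cost $f$ satisfies*
$$\Big|\sum_{t=1}^T\mathbb Ef(h_t,a_t)-\sum_{t=1}^T\mathbb Ef(h_t,z_t)\Big|\le\epsilon,$$
*and, with probability at least $1-\epsilon$,*
$$\max_{t\le T,\ n\le N}Q_{t,n}\le C_1\big(B\ln^{3/2}\Lambda+\tau\sqrt K\ln^2\Lambda\big).\tag{5}$$

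*Proof.* If $\tau>T$, draw $a_t$ with mean $\bar z(h_t)$. The expected total cost is within $\delta T$ of the original plan's, and the queues are at most $T<\tau$.

Otherwise, run Algorithm 1, or Steps 3–5 with any accurate inputs. The number $\mathbb E'f(H,Z)$ is within $\delta$ of the original plan's mean cost per round. By Lemma 3, the total costs differ by at most $\epsilon/2$ plus a negligible amount.

By Step 5, the energy used in the first $l$ blocks is
$$\sum_{j=1}^l\sum_{t\in I_j}\big(e(h_t,z^0(h_t))+\hat b_j\big)+R_l+R_{l-1}+R_{l-2}+R_{l-3}.$$
Energy coordinates are costs. So, by Markov's inequality, replacing $(z^0,\hat b_j)$ by $(\bar z,b_j)$ changes each coordinate by at most $1$, except with negligible probability. Lemmas 2 and 3 now bound the partial sums of $e(h_t,a_t)+\hat o_j-\bar{\mathcal E}$ at all block ends by $O(BL^{3/2}+\tau DL^2)$.

By Lemma 1, the negative parts of the $\hat o_j$ add up to at most $1$ over all rounds, except with negligible probability. Any interval consists of whole blocks and at most $2\tau$ further rounds, so (1) gives (5). Finally, choose $C_0$ so that the negligible errors total at most $\epsilon/2$. ∎

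For IID channels, $\tau=1$. If $\beta(t)\le2e^{-t/t_{\rm mix}}$ with $t_{\rm mix}\ge1$, we can take $\tau=O(t_{\rm mix}\ln\Lambda)$. In both cases the mixing time does not multiply $B$. Since the scheduler does not depend on $f$, it matches latency and sampling error separately.

**Theorem 2 (Solution to P2).** *Let Assumptions 1 and 2 hold and let the channel be IID. Suppose that each state has a known safe decision with $e_n\le\bar{\mathcal E}_n-\sigma$ for all $n$, where $\sigma>0$. Fix a cost $f$, a level $B\ge0$ and $\epsilon\in(0,1]$, and put $\Lambda_1=2Nd(B+1)/(\sigma\epsilon)$. There is an online scheduler that does not depend on $\pi$ and satisfies*
$$\limsup_{T\to\infty}\frac1T\sum_{t\le T}\mathbb Ef(h_t,a_t)\le f^*(B)+\epsilon.$$
*On every path, its queues are at all times $O(B\ln^{3/2}\Lambda_1+\sqrt K\ln^2\Lambda_1)$. It spends $\Lambda_1^{O(1)}$ initial rounds observing the channel, and solves $\Lambda_1^{O(1)}$ linear programs of size $\Lambda_1^{O(1)}$ per round. All implied constants are absolute.*

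*Proof.* See Appendix E. ∎

Every online scheduler is allowed in the definition of $f^*(B)$. Theorem 2 thus says that one scheduler attains the optimal cost–backlog curve of every such IID system, up to $\epsilon$ in cost and the stated enlargement of the backlog.

## VI. Lower Bounds and Comparison

### A. Necessity of the Backlog

The term $B$ in (5) cannot be removed, since plan and scheduler coincide when each state has only one decision. The other term is also needed.

**Theorem 3.** *There are systems satisfying Assumptions 1 and 2, with $N=2K$, that have the following properties. Both statements hold for every online scheduler, even one that knows the channel law.*

*(a) Let $K$ be a power of two, let $s\ge1$ be an integer, and let $T\ge24sK^2$. There is a Markov system with $d=2$ and $\beta(2sk)\le(3/4)^k$ for all $k\ge1$, in which a clairvoyant scheduler keeps all queues at most $s$. With probability at least $1/4$, some online queue reaches $s\sqrt K/4$.*

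*(b) Let $K$ be large and $T\ge K$. There is an IID system with $d=8K^2$, in which a clairvoyant scheduler keeps all queues at most $1$. With probability at least $1/2$, some online queue reaches $\Omega(\sqrt{K/\ln K})$.*

*Proof.* See Appendix F. ∎

Both clairvoyant schedulers use actual decisions, so the gaps come from causality and not from rounding. In (a), Theorem 1 gives $O(s\sqrt K\ln^3\Lambda)$. Hence (5) is optimal over the model class up to logarithmic factors.

### B. Comparing to Drift-Plus-Penalty

Drift-plus-penalty chooses $a_t$ to minimize $Vf(h_t,a)+\langle Q_{t-1},e(h_t,a)\rangle$.

**Theorem 4.** *For each $0<\epsilon\le1/128$, there is an IID system with $N=K=1$, $d=2$ and $\sigma=1/2$ with the following property. If drift-plus-penalty with any $V>0$ has time-average cost at most $f^*(2)+\epsilon$, then its queue reaches $1/(256\epsilon)$.*

*Proof.* See Appendix G. ∎

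On this system, Theorem 2 gives the same cost guarantee with backlog $O(\ln^2(1/\epsilon))$.

### C. Limitations

Our constants and polynomial degrees are large, and we report no experiments. We do not know the best logarithmic exponents, or whether the dependence on $d$ is necessary. The lower bounds concern the general model and do not use the particular latency and energy formulas of [2]. We remove knowledge of the channel law only in the IID case.

## Appendix A. Useful Lemmas

We use two standard facts.

*Bernstein–Freedman inequality* [23]. Let real martingale differences be bounded in absolute value by $b$, with conditional variances summing to at most $v$. Their sum exceeds $\sqrt{2vL}+\frac23bL$ in absolute value with probability at most $2e^{-L}$.

*Independent blocks* [21]. Take $r$ segments of the chain, each starting at least $\tau$ steps after the previous one ends. Their joint law is within $(r-1)\beta(\tau)$, in total variation, of the product of their marginals.

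Extended blocks of equal parity are $\tau$ apart. Apply both facts to each parity. For deterministic vectors $\theta_i$, indexed by polynomially many blocks, this gives
$$\Big|\sum_i\langle\theta_i,\xi_i\rangle\Big|\le2\sqrt L\Big(\sum_i\theta_i^\top\Sigma\theta_i\Big)^{1/2}+3\tau DL\max_i|\theta_i|\tag{6}$$
except with negligible probability.

**Lemma 4.** *Let $w_j=\Sigma^{1/2}y_j+w_j'$, $1\le j\le J+2$, be deterministic, and put*
$$\nu=\Big(\sum_j|y_j|^2\Big)^{1/2}+\frac1{\sqrt c}\sum_j|w_j'|.$$
*Then $\big|\frac1c\sum_j\langle w_j,x_j\rangle\big|\le3\nu\sqrt L$, except with negligible probability.*

*Proof.* By (3), the sum equals $\sum_i\langle\theta_i,\xi_i\rangle$ with $\theta_i=\frac1c\sum_{r\ge0}A^rw_{i+2+4r}$. We claim that
$$\Big(\sum_i\theta_i^\top\Sigma\theta_i\Big)^{1/2}\le\nu,\qquad\max_i|\theta_i|\le\nu/\sqrt c.$$
By the triangle inequality, we may treat the sequence $y$ and each $w'_j$ separately. Note that $\sum_rA^{2r}\Sigma\preceq\sum_rA^r\Sigma\preceq cI$.

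For $y$, we have $\Sigma^{1/2}\theta_i=\sum_rA^r(\Sigma/c)y_{i+2+4r}$. In each eigendirection of $\Sigma$, this is a convolution with nonnegative weights of total at most $1$. That gives the first bound. The second holds because the block row $(A^r\Sigma^{1/2})_{r\ge0}$ has operator norm at most $\sqrt c$.

For a single $w_j'$, we have $\sum_i\theta_i^\top\Sigma\theta_i\le|w_j'|^2/c$ and $|\theta_i|\le|w'_j|/c$. The claim follows. Now apply (6), using $\sqrt c\ge3\tau D\sqrt L$. ∎

## Appendix B. Proof of Lemma 1

Let $X\in[0,1]$ be any function of $(\eta,U)$, and let $p(h)=\mathbb E'[X\mid H=h]$. We first show that
$$\mathbb E\int\Big(\big|\mathbb E'[X\Psi_j\mid H=h]\big|-p(h)/8\Big)_+\pi(dh)\quad\text{is negligible.}\tag{7}$$

The extended blocks $i$ with $|i|\ge2$ are at distance at least $\tau$ from $U$. For each parity, the joint law of $H$ and these blocks is therefore negligibly far from the product law. So the conditional law of the blocks given $H=h$ is close to IID, with a total variation error of negligible $\pi$-mean.

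Consequently, (6) holds for these blocks conditionally on $H=h$, with an exceptional probability at most some $\gamma_0(h)$. The function $\gamma_0$ does not depend on the coefficients and has negligible $\pi$-mean.

Fix $h$, and write $p=p(h)$ and $w_k=\mathbb E'[X\zeta_k\mid H=h]$. For any $\theta_1,\dots,\theta_J$, the sum $\sum_k\langle\theta_k,\zeta_k\rangle$ is always at most $4J\tau D\max_k|\theta_k|$. Multiply it by $X$, and split its conditional expectation according to whether (6) holds. Each $\theta_k$ occurs twice, so
$$\sum_{k=1}^J\langle\theta_k,w_k\rangle\le3p\sqrt L\Big(\sum_k\theta_k^\top\Sigma\theta_k\Big)^{1/2}+\big(3p\tau DL+\gamma(h)\big)\max_k|\theta_k|,$$
where $\gamma=4J\tau D\gamma_0$. The right side is the support function of a Minkowski sum of two compact convex sets. Hence $w_k=\Sigma^{1/2}y_k+w'_k$ for $k\ge1$, with
$$\sum_k|y_k|^2\le9p^2L,\qquad\sum_k|w_k'|\le3p\tau DL+\gamma(h).$$
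Also $|w_0|\le6p\tau D$.

By (4), $\mathbb E'[X\Psi_j\mid H=h]$ has the form treated in Lemma 4, with each $w_k/m$, $k\ge1$, repeated at most $m$ times. Thus
$$\nu\le3p\sqrt{L/m}+\big(9p\tau DL+\gamma(h)\big)/\sqrt c.$$
Our choices of $m$ and $c$ give $3\nu\sqrt L\le0.12\,p+\gamma(h)$. On the exceptional event of Lemma 4, use the polynomial bound on $\Psi_j$. This proves (7).

Now let $X$ be a slack evaluated at $(H,Z)$, so that $p\ge\delta/d$. Its value at $\bar z(h)+2\Delta_j(h)$ is
$$p+2\,\mathbb E'[X\Psi_j\mid H=h]-2p\,\mathbb E'[\Psi_j\mid H=h].$$
Apply (7) to $X$ and to the constant $1$. The value is at least $p/2$ minus a nonnegative error of negligible mean. Markov's inequality and a union bound over the $d$ slacks prove the first assertion.

For the second assertion, apply (7) to $X=O_n$ and integrate over $h$. ∎

## Appendix C. Proof of Lemma 2

*Step 1: An energy identity.* Fix $U$, and let $\chi'_s$ be $\chi_s$ evaluated on $\eta$. The matrix $\mathbb E'[\varphi(H)\chi_s'^\top\mid U]$ vanishes for $s>U$. For $s\le U$ it equals $\mathbb E[P^{U-s}\varphi(h_1)\chi_1^\top]$.

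Since $\mathbb E|P^k\varphi(h_1)|\le D\beta(k)$, the terms with $U-s\ge\tau$ are negligible. The terms with $0\le U-s<\tau$ all occur in $\zeta_0$, and they sum to $\mathbb E[\Phi(h_1)\chi_1^\top]=\Sigma/\tau$. Therefore $\tau\,\mathbb E'[\varphi(H)\Psi_j]=\Sigma x_j/c$, up to a negligible error.

Put $G=e(H,Z)+O-\bar{\mathcal E}$. Because $\mathbb E'\Psi_j=0$,
$$\mathbb E'[G(1+\Psi_j)]=\mu-\bar{\mathcal E}+b_j+\hat o_j+\mathbb E'[\varphi(H)\Psi_j].$$
Summing (3) gives
$$\sum_{j=1}^l\xi_j=\frac1c\sum_{j=1}^l\Sigma x_j+x_{l+2}+x_{l+1}+Ax_l+Ax_{l-1}.$$
Combine these identities with (2). Up to an error of negligible expected norm, the vector in Lemma 2 equals
$$\big(P\Phi(h_0)-P\Phi(h_{l\tau})\big)+\big(x_{l+2}+x_{l+1}+Ax_l+Ax_{l-1}\big)+l\tau\,\mathbb E'G+\tau\sum_{j=1}^l\mathbb E'[G\Psi_j].\tag{8}$$

The first term has norm at most $\tau D$. By Lemma 4 with a single $w'_j$ of norm at most $c$, each coordinate of $x_j$ or $Ax_j$ is at most $3\sqrt{cL}=O(\tau DL^2)$ in absolute value, except with negligible probability. The third term is $(l\tau/T)\mathbb EQ_T^*$, whose coordinates lie in $[0,2(B+1)]$. It remains to bound the fourth term.

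*Step 2: The plan's response is square-summable.* Fix a device $n$, write $Q_u^*$ for its queue, and set
$$\Gamma_k=\tau\,\mathbb E'[G_n(\zeta_0+\dots+\zeta_k)],\qquad0\le k\le J.$$
We claim that
$$\Gamma_k=\Sigma^{1/2}y_k\quad\text{with}\quad\Big(\sum_{k=0}^J|y_k|^2\Big)^{1/2}\le6(B+1).\tag{9}$$
Let $S_{v,k}$ be the sum of the $\chi_s$ over $v-(k+2)\tau<s\le v+(k+1)\tau$. Stationarity and summation by parts give
$$\begin{aligned}\Gamma_k&=\frac1T\sum_{u=1}^T\mathbb E\Big[(Q_u^*-Q_{u-1}^*)\sum_{v=u}^{u+\tau-1}S_{v,k}\Big]\\&=\frac1T\sum_{u=1}^{T-1}\mathbb E\big[Q_u^*(S_{u,k}-S_{u+\tau,k})\big]+\frac1T\sum_{v=T}^{T+\tau-1}\mathbb E[Q_T^*S_{v,k}].\end{aligned}$$

We use Bessel's inequality in the following form. If the centered vectors $X_i$ are uncorrelated, each with covariance $\Sigma$, and $Y$ is a real random variable, then $\mathbb E[YX_i]=\Sigma^{1/2}y_i$ with $\sum_i|y_i|^2\le\mathbb EY^2$.

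For fixed $u$, the vector $S_{u,k}-S_{u+\tau,k}$ is a difference of two sums of $\tau$ consecutive $\chi_s$. As $k$ varies, all these intervals are disjoint. So the first sum contributes at most $\sqrt2(B+1)$ to the norm in (9).

The vector $S_{v,k}$ has covariance $(2k+3)\Sigma$. So the second sum contributes at most
$$\frac\tau T(B+1)\Big(\sum_{k=0}^J(2k+3)\Big)^{1/2}\le\frac{(J+2)\tau}T(B+1)\le4(B+1).$$
This proves (9).

*Step 3: Slowing the response.* Extend $\Gamma$ and $y$ to real indices in $[0,J]$ by linear interpolation. Collecting the coefficient of each $x_j$ in (4) gives
$$\tau\sum_{j=1}^l\mathbb E'[G_n\Psi_j]=\frac1c\sum_{j=1}^l\big\langle\Gamma_{(\lfloor(l-j)/4\rfloor+1)/m},\,x_j\big\rangle.$$
Each index $r/m$ occurs at most four times. By convexity, $\sum_r|y_{r/m}|^2\le m\sum_k|y_k|^2$. Lemma 4 therefore applies with $\nu\le12\sqrt m(B+1)$. It bounds the fourth term of (8) by $O((B+1)L^{3/2})$. A union bound over $n$ and $l$ completes the proof. ∎

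## Appendix D. Proof of Lemma 3

Fix a residue class of blocks modulo $4$. Its decisions depend on the channel only through extended blocks of one parity. We may take those blocks to be independent, at a negligible cost in total variation. All quantities involved are polynomially bounded, so their expectations also change negligibly.

Condition on the stored data and on the blocks in the other residue class of this parity. The inputs $z^0,z_j^1,\hat b_j$ are now deterministic. Number the blocks of our class $i=1,2,\dots$. The triples $(h_t,a_t^0,a_t^1)$ are independent across blocks, and have a common marginal law within a block. Write $\mathbb E_i$ for the expectation over one fresh triple of block $i$.

*Step 1: The recursion contracts.* Let $v^k=e(h,a^k)-e(h,z^0(h))$ for $k=0,1$, and let $y=v^1-v^0$. Given $h$, the two vectors $v^0,v^1$ are independent and $v^0$ is centered. Hence
$$M_i:=\mathbb E_iyy^\top=\mathbb E_iv^0v^{0\top}+\mathbb E_iv^1v^{1\top}.$$
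Let $s=\langle R_{i-1},y\rangle/\kappa$. Given the earlier blocks, the selected vector has mean $\frac12\mathbb E_iv^1-\frac12\mathbb E_i[y\operatorname{clip}s]$. Therefore
$$R_i=\Big(I-\frac\tau{2\kappa}M_i\Big)R_{i-1}+\omega_i+r_i,$$
where $\omega_i$ is the conditionally centered block sum and
$$r_i=\tau\big(\tfrac12\mathbb E_iv^1-\hat b_i\big)+\tfrac\tau2\,\mathbb E_i[y(s-\operatorname{clip}s)].$$
We have $|\omega_i|\le2\tau D$. The selected vector is always $v^0$ or $v^1$. So, by Cauchy–Schwarz over the block, $\langle u,\omega_i\rangle$ has conditional variance at most $\tau^2u^\top M_iu$.

*Step 2: The martingale part.* Define $Y_0=0$ and $Y_i=(I-\frac\tau{2\kappa}M_i)Y_{i-1}+\omega_i$. For fixed $u$, we have $\langle u,Y_i\rangle=\sum_{l\le i}\langle u_l,\omega_l\rangle$, where
$$u_i=u,\qquad u_{l-1}=\Big(I-\frac\tau{2\kappa}M_l\Big)u_l.$$
These coefficients are deterministic under our conditioning. This is the reason for the spacing in (3).

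Since $0\preceq\frac\tau{2\kappa}M_l\preceq I$, we have $\frac\tau{2\kappa}u_l^\top M_lu_l\le|u_l|^2-|u_{l-1}|^2$. The conditional variances therefore sum to at most $2\kappa\tau|u|^2$. Freedman's inequality gives
$$\Pr\big(|\langle u,Y_i\rangle|>10\tau DL|u|\big)\le2e^{-L}.\tag{10}$$

*Step 3: The clipping error.* Let $\rho_i$ be the probability, over a fresh triple of block $i$, that $|\langle Y_{i-1},y\rangle|>10\tau D^2L$. By (10) and independence, $\mathbb E\rho_i\le2e^{-L}$. Put
$$W=\tau\sum_i\Big(\big|\tfrac12\mathbb E_iv^1-\hat b_i\big|+DJ\rho_i\Big).$$
By definition, $b_j=\frac12\int\big(e(h,\bar z+2\Delta_j)-e(h,\bar z)\big)\pi(dh)$. So accuracy of the inputs makes the unconditional expectation of $W$ negligible.

Suppose that $|R_{i-1}-Y_{i-1}|\le1$. Then $|R_{i-1}|\le3\tau DJ$, and so $|s|\le J$. Also $|s|\le1$ outside a set of triples of probability $\rho_i$. Thus $|r_i|$ is at most the $i$th term of $W$.

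By induction, on the event $W\le1$ we have $|R_i-Y_i|\le\sum_{l\le i}|r_l|\le W$ for every $i$. Together with (10), Markov's inequality and a union bound, this proves the bound on $R$.

*Step 4: Costs.* For a round of block $i$,
$$\mathbb Ef(h,a)=\tfrac12\mathbb E\big[f(h,a^0)+f(h,a^1)\big]-\tfrac12\mathbb E\big[\big(f(h,a^1)-f(h,a^0)\big)\operatorname{clip}s\big].$$
Let $s^0=\langle Y_{i-1},y\rangle/\kappa$. Under our conditioning, $Y_{i-1}$ is centered and independent of the triple. So the last expectation would vanish with $s^0$ in place of $\operatorname{clip}s$. Moreover,
$$|\operatorname{clip}s-s^0|\le2W+J\,\mathbf 1\{|s^0|>1\},$$
which has negligible mean. The last expectation is therefore negligible.

By accuracy, the first term is negligibly far from $\mathbb Ef(h,\bar z(h)+\Delta_j(h))$. The correction is linear in the centered vectors $\xi_{j-2},\xi_{j-6},\dots$, which are independent of $h$. This expectation therefore equals $\mathbb Ef(h,\bar z(h))=\mathbb E'f(H,Z)$. ∎

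## Appendix E. Proof of Theorem 2

*The plan.* For a path of length $T$, minimize $\sum_tf(h_t,z_t)$ subject to $z_t\in\mathcal Z(h_t)$ and to all interval sums in (1) being at most $B$. This is a linear program, and the safe decisions make it feasible. Take its lexicographically smallest optimal solution as the plan. This plan does not depend on $\pi$.

Every window of $T$ rounds of a scheduler admitted in P2 is feasible for this program. So the plan has expected total cost at most $Tf^*(B)$.

*Estimation.* Take $\tau=1$. Then $U=0$ and $\xi_j=\varphi(h_j)$, and conditioning on $H=h$ amounts to overwriting $\eta_0$ with $h$. Only $O(T)$ coordinates of $\eta$ are used. While playing safe decisions, record four batches of $S=\lceil e^{2L}\rceil$ independent windows of this length. Use empirical means in the following order.

1. Batch 1 estimates $\bar z(h)$ by $z^0(h)\in\mathcal Z(h)$.
2. Batch 2 estimates the mean of $e(h,z^0(h))$ by $\hat\mu$. Put $\hat\varphi(h)=e(h,z^0(h))-\hat\mu$.
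3. Batch 3 estimates the mean of $\hat\varphi\hat\varphi^\top$ by $\hat\Sigma$. Define $\hat x_j$ and $\hat\Psi_j$ by (3) and (4), using $\hat\varphi$ and $\hat\Sigma$.
4. Batch 4 gives $\hat\Delta_j(h)$ and $\hat b_j$ from the formulas for $\Delta_j(h)$ and $b_j$, using $z^0$ and $\hat\Psi_j$.

Evaluate any point of the affine hull through a cost. Each estimate then averages $S$ polynomially bounded terms that are IID given the earlier batches, the real channel and $h$. It adds an expected error of at most $\Lambda^{O(1)}/\sqrt S$, which is negligible.

Errors from earlier batches grow only by polynomial factors. Indeed, the formulas consist of sums and bounded products, and $|\hat\varphi|\le D$ makes $I-\hat\Sigma/c$ a contraction, so that
$$|\hat x_j-x_j|\le\sum_{i\le j}\big(|\hat\varphi(h_i)-\varphi(h_i)|+\|\hat\Sigma-\Sigma\|\,|x_i|/c\big).$$
Hence every cost of $z^0+2\hat\Delta_j$ is negligibly far, in mean, from that of $\bar z+2\Delta_j$.

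Slacks are costs, so the margin in Lemma 1 makes $z^0+2\hat\Delta_j$ feasible except with negligible probability. Use it as $z_j^1$ when it is feasible, and use $z^0$ otherwise. These inputs are accurate, so the proof of Theorem 1 applies to them.

*Epochs.* Use accuracy $\epsilon/4$ in Theorem 1, and let $B'$ be the resulting bound (5). In each epoch, run the scheduler for $T$ rounds. If its next decision would push a queue above $B'$, play safe decisions for the rest of these rounds. Then play $\lceil B'/\sigma\rceil$ safe rounds, which empty all queues.

The queues never exceed $B'$. The same stored data serve every epoch, and the limiting expected average cost is at most
$$f^*(B)+\frac\epsilon{4T}+\frac\epsilon4+\frac{B'/\sigma+1}T.$$
Since $B'$ is polylogarithmic in $T$, taking $T=\lceil C\Lambda_1^2\rceil$ with a large absolute constant $C$ makes the last term at most $\epsilon/2$. Then $L=O(\ln\Lambda_1)$ and $S=\Lambda_1^{O(1)}$.

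One evaluation of $Z$ solves $T$ of the above programs. Writing a point of $\mathcal Z(h)$ as a mixture of vertices takes polynomially many further linear programs. ∎

## Appendix F. Proof of Theorem 3

In both parts, all budgets are $1/2$. A vector $v\in[-1,1]^K$ denotes the energy vector $\big(\frac{1+v}2,\frac{1-v}2\big)\in[0,1]^{2K}$. By (1), the largest queue over the horizon is half the largest $\ell_\infty$-norm of an interval sum of the vectors played.

*(a)* Let $v_1,\dots,v_K\in\{\pm1\}^K$ be the rows of a Hadamard matrix. The chain has an idle state, in which the vector $0$ is forced. From there it starts a cycle with probability $1/(2s)$ per round.

A cycle draws a uniform row $i$. For $s$ rounds, the available decisions are $\pm v_i$. Then a fresh uniform sign $\varsigma$ is drawn, and $\varsigma v_i$ is forced for $s$ rounds. The chain then returns to idle. From any state, it is idle $2s$ rounds later with probability at least $(1-\frac1{2s})^{2s}\ge\frac14$. Coupling gives the bound on $\beta$.

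The clairvoyant scheduler plays $-\varsigma v_i$ in the first half of each cycle, and plays arbitrarily if $\varsigma$ is drawn after the horizon. Complete cycles sum to zero. An interval meets at most two partial cycles, so its queues are at most $s$.

Consider only cycles begun after time $0$. Let $t^*$ be the end of the first one by which every row has been drawn. Then $\mathbb Et^*\le2s+4sK^2\le6sK^2$, so $t^*\le T$ with probability at least $3/4$.

Condition on all cycle times and rows, with $t^*\le T$. The online vectors up to $t^*$ sum to $\sum_ic_iv_i$. Here $c_i$ is $s$ times the last sign drawn for row $i$, plus a quantity fixed before that sign is drawn. Hence $\Pr(|c_i|\ge s)\ge1/2$.

It follows that, with probability at least $1/3$, at least $K/4$ rows have $|c_i|\ge s$. By orthogonality, in that case
$$\Big\|\sum_ic_iv_i\Big\|_\infty\ge\Big(\sum_ic_i^2\Big)^{1/2}\ge\frac{s\sqrt K}2.$$
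This proves (a).

*(b)* Let $M=4K^2$ and $r=\lfloor c_0K/\ln K\rfloor$, for a small absolute constant $c_0$. For each unordered pair $\{i,j\}$ in $[M]$, with $i=j$ allowed, draw an independent uniform vector $v_{ij}\in\{\pm1\}^K$.

By the Paley–Zygmund inequality, a sum of $r$ independent signs exceeds $\sqrt r/2$ in absolute value with probability at least $3/16$. For small $c_0$, we have $(2M^2)^r(13/16)^K<1$. So we can fix the vectors such that every signed sum over $r$ distinct pairs has $\ell_\infty$-norm above $\sqrt r/2$.

Let the state be uniform on $[M]$. In state $i$, allow the decisions $\pm v_{ij}$, $j\in[M]$, encoded as the vertices of a simplex. Then $d=2M$.

The clairvoyant scheduler groups the rounds in consecutive pairs. On states $(i,j)$ it plays $v_{ij}$ and then $-v_{ij}$, so its queues are at most $1$.

In each of the first $r$ rounds, an online scheduler's earlier choices involve at most $2r$ indices. With probability at least $1-2r^2/M\ge1/2$, no new state is among the indices used before it. The $r$ pairs played are then distinct, and some queue exceeds $\sqrt r/4$. ∎

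## Appendix G. Proof of Theorem 4

Put $\gamma=64\epsilon\le1/2$, and let $h$ be uniform on $\{1-\gamma,1\}$. The decision $a\in\{0,1\}$ uses energy $a$ and costs $h(1-a)$. The budget is $1/2$. With $\iota=\mathbf 1\{h=1\}-\frac12$, the cost is
$$h-(1-\gamma/2)a-\gamma a\iota.$$

Consider the clairvoyant scheduler that plays $a=1$ in the best two of every four rounds. Its queue is at most $2$, and its average of $a$ is $1/2$. Its average of $a\iota$ is
$$\tfrac14\,\mathbb E\min\{\mathrm{Bin}(4,\tfrac12),2\}-\tfrac14=\tfrac5{32}.$$

Drift-plus-penalty plays $1$ if $Q<Vh$ and $0$ if $Q>Vh$. Its queue is bounded, so its long-run average of $a$ is at most $1/2$.

Suppose that $V\gamma<1/2$. The queue takes values in $\frac12\mathbb Z$, and at most one such value lies in $[V(1-\gamma),V]$. Only at this value can the decision depend on $h$. The value is positive, so the queue cannot stay there for two consecutive rounds. The conditional mean of $a\iota$ is at most $1/4$ at this value and is zero elsewhere. Its long-run average is thus at most $1/8$, and the cost is at least
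$$f^*(2)+\gamma/32=f^*(2)+2\epsilon.$$

A cost of at most $f^*(2)+\epsilon$ therefore requires $V\ge1/(2\gamma)$. In that case the queue increases until it reaches $V(1-\gamma)\ge1/(4\gamma)=1/(256\epsilon)$. ∎
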